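# The Price of Asymmetry in the Linear-Threshold Model with Negative Influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** In the negativity-aware linear threshold model of Yang, Wang and Truong, greedy seeding obtains a $1-1/e-\epsilon$ fraction of the optimal positive influence. That model weighs positive and negative influence equally, and its authors leave the asymmetric case open. We ask how much asymmetry the guarantee can tolerate. **Methodology/results:** Consider $n$ users and $K$ seeds. Let negative influence count $\lambda$ times as much as positive influence, and put $\delta=\max\{\lambda,1/\lambda\}-1$. We show that greedy seeding on a suitable symmetric instance loses an additional factor of at most $\min\{(1+\delta\sqrt n)^2,(1+\sqrt{2\delta n/K})^2\}$. The guarantee therefore survives whenever $\delta=o(\delta^*)$, where $\delta^*=\max\{n^{-1/2},K/n\}$. We prove two lower bounds for $\delta\le1$. If $\lambda<1$ and $\delta\ge n^{-1/2+\epsilon}$, approximation within $\delta^2n^{1-\epsilon}$ is NP-hard, which is optimal up to $n^\epsilon$ in the worst case over budgets. If $\lambda>1$ and $K\ge n^\epsilon$, every constant factor is NP-hard once $\delta/\delta^*\to\infty$, so the threshold $\delta^*$ is sharp. **Managerial implications:** A campaign can ignore an asymmetry well below $n^{-1/2}$ on any network. In the worst case, a slightly larger one rules out constant-factor guarantees, even when it is known exactly.

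## 1. Introduction

A word-of-mouth campaign spreads objections along with endorsements, and people seldom weigh the two equally (Rozin and Royzman 2001). Yang et al. (2019) introduced the negativity-aware linear threshold model (LT-N) to describe such campaigns. They proved that its expected positive spread is monotone and submodular. In LT-N, a unit of negative influence counts exactly as much as a unit of positive influence. Their conclusion proposes removing this symmetry.

**Problem of interest.** We multiply negative influence by $\lambda>0$ when a user forms an attitude, and we leave the rest of LT-N unchanged. We speak of *negativity bias* if $\lambda>1$ and *positivity bias* if $\lambda<1$. The *asymmetry* is $\delta=\max\{\lambda,1/\lambda\}-1$. Since a measured $\lambda$ will never equal one exactly, we study the best achievable approximation factor as a function of $\delta$, the number of users $n$, and the budget $K$.

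**Overview of results.** The **first part** of the paper extends the greedy guarantee. Comparing the symmetric and asymmetric models one node at a time loses a factor $(1+\delta)^n$, which is bounded only for $\delta=O(1/n)$. We reduce this loss to $(1+\delta\sqrt n)^2$. A second algorithm loses only $(1+\sqrt{2\delta n/K})^2$, which is better for large budgets.

The **second part** shows how far these guarantees can be improved. The table gives the resulting factors for $\delta=\Theta(n^{-\sigma})$, $\delta\le1$, in the worst case over $K$.

| Range | Achievable | NP-hard for $\lambda<1$ | NP-hard for $\lambda>1$ |
|---|---|---|---|
| $\sigma>1/2$ | $e/(e-1)+\epsilon$ | | |
| $\sigma=1/2$ | $O(1)$ | | |
| $1/3\le\sigma<1/2$ | $O(n^{1-2\sigma})$ | $n^{1-2\sigma-\epsilon}$ | $n^{1-2\sigma-\epsilon}$ |
| $0\le\sigma<1/3$ | $O(n^{1-2\sigma})$ | $n^{1-2\sigma-\epsilon}$ | $n^{(1-\sigma)/2-\epsilon}$ |

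Thus, when either direction of bias is allowed, the optimal exponent is exactly $\max\{0,1-2\sigma\}$. It is attained by the greedy algorithm that ignores $\lambda$. For negativity bias we also locate the threshold for constant-factor approximation at $\max\{n^{-1/2},K/n\}$, up to a constant, for every $K\ge n^\epsilon$. We do not determine the exponent for negativity bias alone when $\sigma<1/3$.

The factor $\delta^2n$ has a simple origin. A bias $\delta$ has little effect until about $1/\delta^2$ users have turned positive. After that it can decide the attitude of the whole network.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 gives the algorithms, Section 5 the lower bounds, and Section 6 concludes. Complete proofs are in the Appendix.

## 2. Literature Review

Kempe et al. (2003) introduced influence maximization under the linear threshold (LT) model. They obtained a $1-1/e-\epsilon$ guarantee from submodularity and the theorem of Nemhauser et al. (1978). They also proved $n^{1-\epsilon}$ hardness for general threshold models. We borrow their device of attaching many followers to a small decision gadget. Liu and Tao (2026) showed that the LT problem is APX-hard on acyclic networks.

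### 2.1. Negative and Competing Influence

Chen et al. (2011) added negative opinions to the independent cascade model. Borodin et al. (2010) studied competitive threshold models that are not submodular. Goyal et al. (2019) studied equilibria when attitudes follow a possibly nonlinear selection function.

Our attitude rule is the usual selection rule of population genetics. Durocher et al. (2022) used it for seed selection in the biased voter process, where agents keep revising their types. They proved submodularity for favorable bias and inapproximability in the limit of infinitely unfavorable bias. Petsinis et al. (2024) proved hardness results for a heterogeneous Moran process. Our reductions use Wright–Fisher populations as amplifiers. They are guided by the classical principle that selection of strength $\delta$ overcomes drift only in populations larger than $1/\delta$ (Kimura 1962).

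### 2.2. Nearly Submodular Diffusion

The closest results concern small departures from submodularity in one-attitude models. Schoenebeck and Tao (2017) proved that every fixed 2-quasi-submodular influence function gives $n^\tau$ hardness, for some $\tau>0$ depending on the function. Li et al. (2017) gave a $(1-\epsilon)^\ell(1-1/e)$ guarantee when $\ell$ nodes are $\epsilon$-almost submodular, and polynomial hardness when there are polynomially many such nodes. In our setting every node is perturbed. We determine the rate at which the perturbation must vanish, and the optimal exponent beyond that rate.

Optimizing a submodular surrogate follows the sandwich approach of Lu et al. (2015). Our first comparison charges relative entropy to the part of the network that the process reaches, an idea used in percolation by Dewan and Muirhead (2023).

## 3. Asymmetric Negativity-Aware Diffusion Model

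The network is a directed graph on $n$ nodes with weights $w(u,v)\ge0$ satisfying $\sum_u w(u,v)\le1$. Each node has autonomy factors $q^+(v),q^-(v)\ge0$ with $r(v):=q^+(v)+q^-(v)\le1$. Given a seed set $S$, the process runs as follows.

- The seeds become active and positive in step 1. Every other node draws an independent uniform threshold in $[0,1]$.
- An inactive node becomes active in step $t+1$ if the weight from its in-neighbors active by step $t$ reaches its threshold.
- Suppose $v$ becomes active in step $t+1$. Among its in-neighbors activated *in* step $t$, let $\rho_v$ be the positive fraction by weight. Independently of other nodes, $v$ turns positive with probability
$$q^+(v)+(1-r(v))\,g_\lambda(\rho_v),\qquad g_\lambda(\rho)=\frac{\rho}{\rho+\lambda(1-\rho)},$$
and negative otherwise. Attitudes never change.

The case $\lambda=1$ is LT-N. Activation times do not depend on attitudes, on $\lambda$, or on the autonomy factors. We will use
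$$\frac{\rho}{1+\delta}\le g_\lambda(\rho)\le\rho\quad(\lambda\ge1),\qquad \rho\le g_\lambda(\rho)\le\min\{1,(1+\delta)\rho\}\quad(\lambda\le1).\tag{1}$$

### 3.1. Influence Maximization

Let $f_\lambda(S)$ be the expected final number of positive nodes. For $1\le K\le n$, let $\mathrm{OPT}_\lambda=\max_{|S|\le K}f_\lambda(S)$.

**Fact 1** (Yang et al. 2019, Theorem 1 and Appendix B). *The function $f_1$ is monotone and submodular. Moreover, LT-N has the same law as the following process. Each node $v$ independently picks at most one parent, picking $u$ with probability $w(u,v)$. It also draws a mark $+$, $-$ or $0$ with probabilities $q^+(v)$, $q^-(v)$, $1-r(v)$. Follow parents from $v$. If the first seed is reached after $t$ edges, then $v$ is activated in step $t+1$; if none is reached, $v$ stays inactive. An active $v$ is positive unless the first nonzero mark met strictly before that seed is $-$.*

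Hence the greedy algorithm with simulation finds, in polynomial time and with high probability, a set with $f_1(S)\ge(1-1/e-\epsilon)\mathrm{OPT}_1$. We call it *Greedy*.

We say that approximation within a factor $F$ is *NP-hard* if it is NP-hard to distinguish $\mathrm{OPT}_\lambda\ge a$ from $\mathrm{OPT}_\lambda\le a/(2F)$, for a given $a$. Since $f_\lambda(S)$ can be estimated by simulation, no randomized polynomial-time algorithm then guarantees $\mathrm{OPT}_\lambda/F$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 4. Seeding Under Asymmetry

We compare $f_\lambda$ with two symmetric models. The first simply ignores $\lambda$.

**Lemma 1.** *For every instance and every $S$,*
$$f_\lambda(S)\le f_1(S)\le(1+\delta\sqrt n)^2f_\lambda(S)\quad\text{if }\lambda\ge1,$$
$$f_1(S)\le f_\lambda(S)\le(1+\delta\sqrt n)^2f_1(S)\quad\text{if }\lambda\le1.$$

*Proof sketch.* The relative entropy contributed by one attitude is at most $\delta^2$ times the probability that this attitude is positive. The total is therefore at most $\delta^2$ times the positive spread. A Hellinger estimate turns this into a multiplicative bound. See Appendix A. ∎

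The second model makes every user slightly more skeptical. Let $\theta=1/(1+\delta)$. Let $h$ be the positive spread of LT-N with the same weights and with autonomy factors
$$\tilde q^+(v)=q^+(v),\qquad \tilde q^-(v)=q^-(v)+(1-\theta)(1-r(v)).$$

**Lemma 2.** *For every instance, $h(S)\le f_\lambda(S)$ for all $S$, and*
$$\mathrm{OPT}_\lambda\le\big(1+\sqrt{2\delta n/K}\big)^2\max_{|S|\le K}h(S).$$

*Proof sketch.* Add each node to an optimal seed set with a small probability. These extra seeds restore the influence that skepticism removes along long paths. Submodularity bounds the cost of returning to $K$ seeds. See Appendix B. ∎

**Theorem 1.** *For every fixed $\epsilon>0$, a randomized polynomial-time algorithm finds, with high probability, a set $S$ with $|S|\le K$ and*
$$f_\lambda(S)\ge\frac{1-1/e-\epsilon}{\min\{(1+\delta\sqrt n)^2,\ (1+\sqrt{2\delta n/K})^2\}}\,\mathrm{OPT}_\lambda .$$
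*The first term of the minimum is achieved without knowing $\lambda$.*

*Proof.* Run Greedy on $f_1$ if the first term is smaller, and on $h$ otherwise. Apply Lemma 1 or Lemma 2, respectively. ∎

## 5. Limits of Approximation

In this section, instances with $n$ nodes have a prescribed rational bias $\lambda_n$ with asymmetry $\delta_n$. In Theorem 3 they also have a prescribed budget $K_n$. These sequences must be computable in time polynomial in $n$, and conditions on them need only hold for large $n$. All hard instances are acyclic and have $q^+\equiv0$ and $q^-(v)\in\{0,1\}$.

### 5.1. Positivity Bias

**Theorem 2.** *Fix $\epsilon>0$. If $\lambda_n<1$ and $n^{-1/2+\epsilon}\le\delta_n\le1$, then approximation within $\delta_n^2\,n^{1-\epsilon}$ is NP-hard, even when $K\le n^\epsilon$.*

*Proof sketch.* We reduce from Vertex Cover. A small positive minority travels through wide layers of mostly negative users. Each layer is diluted with fresh negative users at the rate that cancels the bias, so the minority stays small. One block of layers is assigned to each edge, and it receives fresh users only if an endpoint of that edge is seeded. At an uncovered edge the cascade dies out. If all edges are covered, the minority survives, and a final block lets it grow to a constant fraction. See Appendix C. ∎

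### 5.2. Negativity Bias

**Theorem 3.** *There are absolute constants $c,\Lambda_0>0$ with the following property. Fix $\epsilon>0$, and suppose $\lambda_n>1$, $\delta_n\le1$ and $K_n\ge n^\epsilon$. If*
$$\Lambda_n:=\min\big\{\delta_n^2n,\ \sqrt{\delta_nn/K_n}\big\}\ge\Lambda_0,$$
*then approximation within $c\,\Lambda_n/\ln^3\Lambda_n$ is NP-hard.*

*Proof sketch.* Attitudes depend only on the most recent influence, so timing matters. Seeding a vertex cover makes all critics react early, before a wave of supporters arrives. If the seeds are far from a vertex cover, a constant fraction of the critics react at the same moment as the supporters. The bias then eliminates the positive attitude from that wave. See Appendix D. ∎

### 5.3. The Threshold

**Corollary 1.** *Suppose $\delta_n\le1$.*

*(a) If $\delta_n=\Theta(n^{-\sigma})$, the table in Section 1 holds.*

*(b) Suppose $\lambda_n>1$ and $K_n\ge n^\epsilon$, and let $\delta_n^*=\max\{n^{-1/2},K_n/n\}$.*

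- *If $\delta_n=o(\delta_n^*)$, a $1-1/e-\epsilon'$ fraction of the optimum is achievable for every fixed $\epsilon'>0$ and large $n$.*
- *If $\delta_n=O(\delta_n^*)$, a constant factor is achievable.*
- *For every constant $F$ there is a constant $A$ such that approximation within $F$ is NP-hard whenever $\delta_n\ge A\delta_n^*$.*

*Proof.* The positive statements follow from Theorem 1. For the rest of (a), use Theorem 2, and Theorem 3 with $K_n=\lceil n^{\epsilon'}\rceil$ for small $\epsilon'$. The latter gives the exponent $\min\{1-2\sigma,(1-\sigma)/2\}$, up to $\epsilon$. For the rest of (b), note that $\delta_n\ge A\delta_n^*$ with $A\ge1$ implies $\Lambda_n\ge\sqrt A$. ∎

The online algorithms of Yang et al. (2019) assume an efficient offline oracle with ratio $1-1/e-\epsilon$. By Theorem 1, such an oracle still exists when $\delta=o(\delta^*)$. In the settings of Theorem 2 and of Corollary 1(b) with large $A$, none exists unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

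## 6. Conclusion

The greedy guarantee for LT-N tolerates an asymmetry of $o(n^{-1/2})$, and this scale cannot be improved by a polynomial factor in either direction of bias. For $n^{-1/2+\epsilon}\le\delta\le1$, the best worst-case factor over both directions is $\delta^2n$, up to $n^\epsilon$.

Two questions remain. For negativity bias, our bounds match up to logarithmic factors when $\delta\le(nK)^{-1/3}$. For larger $\delta$ they leave a gap, between $n^{1/2-\epsilon}$ and $n$ when $\lambda$ is constant. For positivity bias, our lower bound uses small budgets, and the optimal dependence on $K$ is open.

# Appendix

## A. Proof of Lemma 1

Fix $S$ and condition on the activation times $\mathcal T$. Let $\xi_v$ indicate that $v$ is positive. For an active non-seed $v$, we have $\rho_v=\sum_u a(u,v)\xi_u$. Here $a(\cdot,v)$ is the normalized weight on the in-neighbors activated one step before $v$, and it is determined by $\mathcal T$. Put $x_v=\mathbb E[\xi_v\mid\mathcal T]$. Then
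$$x_v=q^+(v)+(1-r(v))\,\mathbb E[g_\lambda(\rho_v)\mid\mathcal T].\tag{2}$$
For $\lambda=1$ this is a linear recursion with nonnegative coefficients. By (1) and induction on activation time, $f_\lambda(S)\le f_1(S)$ for $\lambda\ge1$, and $f_\lambda(S)\ge f_1(S)$ for $\lambda\le1$.

Now let $P$ and $Q$ be the laws of $(\mathcal T,\xi)$ under the biases $\lambda$ and $1$, *in either order*. Let $X=\sum_v\xi_v\le n$. It suffices to prove
$$\mathbb E_QX\le(1+\delta\sqrt n)^2\,\mathbb E_PX.$$

Reveal $\mathcal T$, which has the same law under both measures. Then reveal the attitudes in order of activation. At an active non-seed $v$, let $g$ and $g'$ be the values of the two attitude rules at $\rho_v$, under $P$ and $Q$ respectively.

If $\rho_v\in\{0,1\}$, then $g=g'$. Otherwise the odds ratio $\kappa=g(1-g')/(g'(1-g))$ equals $\lambda$ or $1/\lambda$, and
$$g-g'=(\kappa-1)\,g'(1-g)=(1-1/\kappa)\,g(1-g').$$
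Relative entropy is at most the $\chi^2$-divergence, so
$$\mathrm{KL}(\mathrm{Ber}(g)\,\|\,\mathrm{Ber}(g'))\le\frac{(g-g')^2}{g'(1-g')}=\frac{(\kappa-1)^2}{\kappa}\,g(1-g)\le\delta^2g .$$

The conditional law of $\xi_v$ under $P$ is the mixture $q^+\mathrm{Ber}(1)+q^-\mathrm{Ber}(0)+(1-r)\mathrm{Ber}(g)$. Under $Q$ it is the same mixture with $g'$. By joint convexity, their relative entropy is at most $\delta^2(1-r)g$. This is at most $\delta^2$ times the conditional $P$-probability that $\xi_v=1$. The chain rule gives
$$\mathrm{KL}(P\|Q)\le\delta^2\,\mathbb E_PX .$$

We use the standard bound $\sum_\omega(\sqrt{P(\omega)}-\sqrt{Q(\omega)})^2\le\mathrm{KL}(P\|Q)$ (Tsybakov 2009, Lemma 2.4). By the triangle inequality in $\ell_2$,
$$\sqrt{\mathbb E_QX}\le\sqrt{\mathbb E_PX}+\Big(\sum_\omega X(\omega)\big(\sqrt{P(\omega)}-\sqrt{Q(\omega)}\big)^2\Big)^{1/2}\le(1+\delta\sqrt n)\sqrt{\mathbb E_PX}.\qquad∎$$

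## B. Proof of Lemma 2

Assume $\delta>0$, since the claim is trivial otherwise. The conditional probabilities for $h$ satisfy recursion (2) with $\theta\rho$ in place of $g_\lambda(\rho)$. Since $g_\lambda(\rho)\ge\theta\rho$, induction gives $h\le f_\lambda$.

Let $h^*=\max_{|S|\le K}h(S)$. Fix $S$ with $|S|\le K$, and fix $p\in(0,1]$. Let $\hat h$ be the LT-N spread with autonomy factors
$$\hat q^+=p+(1-p)\tilde q^+,\qquad \hat q^-=(1-p)\tilde q^-.$$

**Step 1: $\hat h(S)\ge c\,f_\lambda(S)$, where $c=p/(p+2\delta)$.** Condition on the activation times. Let $x_v$ and $y_v$ be the probabilities that $v$ is positive in the models of $f_\lambda$ and $\hat h$, respectively. We show $y_v\ge cx_v$ by induction on activation time. The claim is clear for seeds and inactive nodes.

For any other $v$, put $z=\min\{1,\theta^{-1}\sum_ua(u,v)x_u\}$. By (1) and (2), $x_v\le q^++(1-r)z$. By induction, $\sum_ua(u,v)y_u\ge c\theta z$. Hence
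$$y_v\ge p+(1-p)\big[q^++(1-r)\theta^2cz\big]\ge p+(1-p)\theta^2c\,x_v\ge\big[p+(1-p)\theta^2c\big]x_v .$$
The last bracket is at least $c$, because $1-(1-p)\theta^2\le p+2\delta$.

**Step 2: $\hat h(S)\le(1+pn/K)\,h^*$.** Let $R$ contain each node independently with probability $p$. In Fact 1, the model of $\hat h$ is obtained from that of $h$ by overwriting the marks on $R$ with $+$.

Suppose $v$ is positive under the overwritten marks with seeds $S$. Its parent path reaches $S\cup R$. Before it first does so, no mark has been overwritten, so the first nonzero mark on that portion is not $-$. Thus $v$ is positive under the original marks with seeds $S\cup R$. This shows $\hat h(S)\le\mathbb E\,h(S\cup R)$.

By submodularity, any set $T$ with $|T|\ge K$ has a $K$-element subset of value at least $(K/|T|)h(T)$. Therefore $h(S\cup R)\le(1+|R|/K)h^*$. Taking expectations proves Step 2.

Together, the two steps give
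$$\mathrm{OPT}_\lambda\le(1+2\delta/p)(1+pn/K)\,h^*.$$
If $2\delta K\le n$, choose $p=\sqrt{2\delta K/n}$ to obtain the lemma. Otherwise $2\delta n/K\ge n/K$, and the lemma follows from $\mathrm{OPT}_\lambda\le n\le(n/K)h^*$. ∎

## C. Proof of Theorem 2

### C.1. Two Tools

In an acyclic network we reveal the nodes in topological order. Suppose the in-neighbors of a non-seed $v$ activated in step $t$ have total weight $a$, of which $p$ is positive. Since thresholds are uniform, $v$ is activated in step $t+1$ with probability $a$. If $r(v)=0$, then
$$\mathbb P(v\text{ is activated in step }t+1\text{ and is positive})=a\,g_\lambda(p/a),\tag{3}$$
read as $0$ when $a=0$. In the layered parts of our networks, nodes of a layer are conditionally independent given the earlier layers.

We also use the maximal Azuma–Hoeffding inequality. Suppose each $\zeta_i$ is, given the past, a centered binomial variable with at most $M$ trials. For constants $c_i\in[0,1]$ and $x>0$,
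$$\mathbb P\Big(\min_{j\le D}\sum_{i\le j}c_i\zeta_i\le-xM\Big)\le e^{-2x^2M/D}.\tag{4}$$

### C.2. Construction

Take a Vertex Cover instance with $N$ vertices, edges $e_1,\dots,e_m$ ($m\ge1$), and budget $k\le N$. Let $s=N+m+1$, which we may assume is large. Set $n=s^{\lceil5/\epsilon\rceil}$, $\lambda=\lambda_n$ and $\delta=\delta_n$. Define
$$\mu=1-\lambda\le\delta,\qquad b=\lceil\log_2n\rceil,\qquad \ell=\lceil2b/\delta\rceil,\qquad D=(m+1)\ell,$$
$$B=100D,\qquad M=\Big\lfloor\frac{n}{4(N+1)(D+1)}\Big\rfloor,\qquad K=k+1.$$

Since $(1+\delta)^{1/\delta}\ge2$, we have $\lambda^\ell\le n^{-2}$. Also $4b/\delta\le D\le3sb/\delta$. Since $\delta^2n\ge n^{2\epsilon}$, the ratio $\delta^2n/(s^4b^3)$ tends to infinity. So for large $s$,
$$M\ge\frac{n}{16sD}\ge600\,\delta D^2\ge2400\,bD.\tag{5}$$

The network is arranged in levels, and every edge goes from one level to the next. Autonomy factors not mentioned are zero.

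- **Sources** (level $-1$). There is a root $o$, and one source for each vertex $u$.
- **Supply lines.** For each vertex $u$ there are groups $Y_{u,0},\dots,Y_{u,m\ell-1}$ of $M$ nodes each, with $Y_{u,j}$ at level $j$. All these nodes have $q^-=1$. Each node of $Y_{u,0}$ receives weight 1 from source $u$. Consecutive groups are joined by a perfect matching of weight 1.
- **Population.** There are groups $X_0,\dots,X_D$ of $M$ nodes each, with $X_j$ at level $j$. Each node of $X_0$ receives weight 1 from $o$. All but $B$ nodes of $X_0$ have $q^-=1$.
- **Test blocks.** Let $(i-1)\ell<j\le i\ell$ with $i\le m$, and let $e_i=\{u,v\}$. Each node of $X_j$ receives weight $\lambda/M$ from every node of $X_{j-1}$. It also receives weight $\mu/(2M)$ from every node of $Y_{u,j-1}\cup Y_{v,j-1}$.
- **Final block.** For $m\ell<j\le D$, each node of $X_j$ receives weight $1/M$ from every node of $X_{j-1}$.
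- **Followers** (level $D+1$). All remaining nodes, at least $n/2$ of them, receive weight $1/M$ from every node of $X_D$.

A node at level $j$ is *on time* if it is activated in step $j+2$. Every other active node is activated sooner, and we call it *early*. Let $A_j$ count the on-time nodes of $X_j$, and let $P_j$ count those that are positive.

### C.3. If a Cover of Size $k$ Exists

Seed $o$ and the cover. Then every active node is on time, $A_0=M$, and $P_0=B$.

Let $\omega_j=\lambda$ in the test blocks and $\omega_j=1$ in the final block. Since every edge is covered, the active in-weight $a_j$ at a node of $X_j$ satisfies
$$a_j\ge\omega_jA_{j-1}/M+(1-\omega_j)/2.$$
The positive in-weight is $\omega_jP_{j-1}/M$. Given the past, $A_j$ is binomial with mean $Ma_j$. By (3), $P_j$ is binomial with a mean $\nu_j$ that satisfies, when $P_{j-1}>0$,
$$\frac1{\nu_j}=\frac{\lambda}{\omega_jP_{j-1}}+\frac{\mu}{Ma_j}.\tag{6}$$

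*The layers stay active.* Put $\zeta_j=A_j-Ma_j$. Then $A_j-M/2\ge\omega_j(A_{j-1}-M/2)+\zeta_j$. Iterating gives
$$A_j\ge M/2+\sum_{i\le j}\omega_{i+1}\cdots\omega_j\,\zeta_i.$$
By (4), (5) and a union bound over $j$, all $A_j$ are at least $M/4$ with probability at least $1-De^{-M/(8D)}\ge3/4$. In that case all $a_j\ge1/4$.

*The positive count follows its mean.* Let $T$ be the first $j\le D$ with $\nu_j<B/4$, and let $T=\infty$ if there is none. Define
$$Z_j=\prod_{1\le i\le j,\ i<T}P_i/\nu_i .$$
Each $\nu_i$ is determined by the past, so $Z$ is a martingale with mean 1. Since $P_i$ has conditional variance at most $\nu_i$,
$$\mathbb EZ_D^2\le(1+4/B)^D\le e^{0.04}.$$
By Kolmogorov's maximal inequality, all $Z_j$ lie in $[1/2,3/2]$ with probability at least $1-4(e^{0.04}-1)\ge3/4$.

Both events hold with probability at least $1/2$. Assume that they do. For $j<T$ we have $P_j>0$, and we put $y_j=Z_j/P_j$, so that $y_0=1/B$. For $1\le j\le\min\{T,D\}$, equation (6) gives
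$$\frac{Z_{j-1}}{\nu_j}\le\frac{\lambda}{\omega_j}\,y_{j-1}+\frac{6\mu}{M}.\tag{7}$$
The left side equals $y_j$ when $j<T$. Since $\lambda/\omega_j\le1$, induction and (5) give
$$\frac{Z_{j-1}}{\nu_j}\le\frac1B+\frac{6\delta D}{M}\le\frac2B .$$
Hence $\nu_j\ge B/4$ for all such $j$, which forces $T=\infty$.

In the final block, $\lambda/\omega_j=\lambda$. Iterating (7) over that block yields
$$y_D\le\frac{2\lambda^\ell}{B}+\frac{6\mu}{M(1-\lambda)}\le\frac7M,$$
so $P_D\ge M/14$. By (1) and (3), each follower is then positive with conditional probability at least $1/14$. Therefore
$$\mathrm{OPT}_\lambda\ge\frac n2\cdot\frac12\cdot\frac1{14}=\frac n{56}.$$

### C.4. If No Cover of Size $k$ Exists

Fix any $S$ with $|S|\le K$. We bound the early nodes and the on-time positive nodes separately.

*Early nodes.* A non-seed is early with conditional probability equal to the weight of its early in-neighbors. So the expected early fraction of a group is at most its seeded fraction plus a convex combination of the expected early fractions at the preceding level. By induction, a group at level $j$ has in expectation at most as many early nodes as there are seeds at levels $0,\dots,j$. This number is at most $K$.

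There are at most $n/M$ groups, and each non-seed follower is early with probability at most $K/M$. The expected number of early nodes is thus at most $K+2nK/M$.

*On-time positive nodes.* At most $K$ of these are sources, and none lies on a supply line. We have $P_0\le B$. In a test block, (1) and (3) give
$$\mathbb E[P_j\mid\text{past}]\le M\cdot\frac1\lambda\cdot\frac{\lambda P_{j-1}}{M}=P_{j-1}.$$
So $X_0,\dots,X_{m\ell}$ contribute at most $DB$ in expectation.

If $P_j=0$, then no later level has an on-time positive node. If $o\notin S$, this already holds for $j=0$. If $o\in S$, at most $k$ vertex sources are seeded, so some edge $e_i$ has no seeded endpoint. The supply lines used in block $i$ then have no on-time nodes. Throughout that block, $\mathbb EA_j\le\lambda\,\mathbb EA_{j-1}$, and hence
$$\mathbb P(P_{i\ell}>0)\le\mathbb EA_{i\ell}\le M\lambda^\ell\le1/n.$$
The final block and the followers therefore contribute at most 1.

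Adding these bounds, and using $K\le s$ and (5),
$$f_\lambda(S)\le2K+2nK/M+100D^2+1=O(s^3b^2/\delta^2).$$

The ratio between the two cases is $\Omega(\delta^2n/(s^3b^2))$. Since $s\le n^{\epsilon/5}$, it exceeds $2\delta^2n^{1-\epsilon}$ for large $s$. The construction takes polynomial time, and $K\le n^\epsilon$. ∎

## D. Proof of Theorem 3

We use the following consequence of the PCP theorem (Arora et al. 1998), in the form given by Liu and Tao (2026, Theorem 2).

**Fact 2.** *There are an integer $\Delta$ and a rational $\eta\in(0,1)$ such that the following problem is NP-hard. Given a graph with $N$ vertices and maximum degree at most $\Delta$, and with $k=2N/3$, distinguish a vertex cover number of at most $k$ from one of at least $k+\eta N$.*

### D.1. Construction

Let $\beta=\eta/(32\Delta)$ and $\gamma=\beta/24$. Let $C$ be a sufficiently large absolute constant. Given an instance of Fact 2, choose $n$ polynomial in $N$ so that $n^\epsilon\ge C(N+\lceil\log_2n\rceil)$. Write $\lambda,\delta,K,\Lambda$ for the parameters at this $n$.

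Let $G\ge2$ be the largest integer such that, with $b=\lceil\log_2G\rceil$,
$$n\ge C\,G\Big(\frac{b^3}{\delta^2}+\frac{KGb}{\delta}\Big).\tag{8}$$
We have $\delta^2n\ge\Lambda$ and $\delta n/K\ge\Lambda^2$. So for large $\Lambda_0$, such a $G$ exists and satisfies $G=\Omega(\Lambda/\ln^3\Lambda)$. Since $G\le n$, we also have $K\ge C(N+b)$.

Put $D=\lceil b/(\gamma\delta)\rceil$. Let $M$ be the least even integer that is at least $Db/\gamma^2+KG/\gamma$. By (8), $2DM\le n/G$.

Let $H$ consist of $t=\lfloor(K-1)/k\rfloor$ disjoint copies of the given graph. It has $N'=tN$ vertices, and
$$K-k\le tk\le K-1,\qquad K/2\le N'\le3K/2.$$

The network has the following parts. Autonomy factors not mentioned are zero.

- **Vertex nodes.** There is a root $o$, and one node for each vertex of $H$. Each vertex node receives weight $1/2$ from $o$. Fix an order on the vertices. Each edge of $H$ with endpoints $u<v$ gives an arc $u\to v$ of weight $1/(2\Delta)$.
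- **Critics.** There are $M/2$ critics, each with $q^-=1$. Each receives weight $1/N'$ from every vertex node.
- **Supporters.** There are $M/2$ supporters. Each is the end of its own path from $o$, with three arcs of weight 1.
- **Population.** The critics and supporters form $X_0$. For $1\le j\le D$, the group $X_j$ has $M$ nodes, each receiving weight $1/M$ from every node of $X_{j-1}$.
- **Followers.** All remaining nodes receive weight $1/M$ from every node of $X_D$.

The number of non-followers is at most $1+N'+(D+2)M\le2DM\le n/G$. In particular, there are at least $n/2$ followers.

A node of $X_j$ is *on time* if it is activated in step $j+4$. A follower is on time if it is activated in step $D+5$. In $X_j$, let $P_j$ and $R_j$ count the on-time positive and on-time negative nodes. Let $Q_j$ count the positive nodes that are not on time.

### D.2. If the Graph Has a Cover of Size $k$

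Seed $o$ and a cover of $H$ of size at most $tk\le K-1$. Every in-neighbor of an unseeded vertex node is a seed. So each vertex node is activated by step 2 or never, and no critic is on time.

Thus $P_0=M/2$ and $R_0=0$. All later on-time nodes are positive, and $\mathbb EP_j=M/2$ for every $j$. Each follower is on time and positive with probability $1/2$. Hence $\mathrm{OPT}_\lambda\ge n/4$.

### D.3. If Every Cover Has Size at Least $k+\eta N$

Fix $S$ with $|S|\le K$, and let $K_j=|S\cap X_j|$. Seeds in the population are never on time.

*Positive nodes that are not on time.* A critic is positive only if it is a seed. A supporter is active but not on time only if its path contains a seed other than $o$. So $Q_0$ is at most the number of seeds among the critics and on these paths.

By (3) and $g_\lambda(\rho)\le\rho$, we have $\mathbb EQ_j\le\mathbb EQ_{j-1}+K_j$. Hence $\mathbb EQ_D\le K\le M/G$.

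*On-time positive nodes.* We claim that $\mathbb EP_D\le4M/G$. If $o\notin S$, then $P_0=0$ and so $P_D=0$. Assume from now on that $o\in S$.

Deleting the seeds from $H$ leaves a graph with vertex cover number at least
$$tk+\eta N'-K\ge\eta N'-k\ge\eta N'/2 .$$
That graph therefore has a matching with at least $\eta N'/4$ edges.

We use the parent representation of activation times from Fact 1. For each matched pair $u<v$, independently and with probability $1/(4\Delta)$, the node $u$ picks $o$ and $v$ picks $u$. In that case $v$ is activated in step 3. The expected number of such pairs is at least $2\beta N'$. By the Chernoff bound, at least $\beta N'$ vertex nodes are activated in step 3, except with probability $e^{-\beta N'/4}\le1/G$.

Given this event, each unseeded critic is independently on time with probability at least $\beta$. There are at least $M/2-K\ge M/4$ such critics. So $R_0\ge\beta M/8=3\gamma M$, except with a further probability $e^{-\beta M/32}\le1/G$.

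Now let $j\ge1$, and write $P=P_{j-1}$ and $R=R_{j-1}$. By (3), a non-seed of $X_j$ is on time and positive with conditional probability
$$\frac PM\cdot\frac{P+R}{P+\lambda R}\le\frac{P/M}{1+\delta R/M},\tag{9}$$
where the left side is read as $0$ if $P=0$. It is on time with probability $(P+R)/M$, so it is on time and negative with probability at least $R/M$.

Thus $R_j$ is conditionally binomial with mean at least $R_{j-1}-K_j$. Writing $\zeta_j$ for its centered version, we get
$$R_j\ge R_0-K+\sum_{i\le j}\zeta_i .$$
We have $K\le\gamma M$. By (4), all these partial sums exceed $-\gamma M$, except with probability $e^{-2\gamma^2M/D}\le1/G$.

Let $E_j$ be the event that $R_0,\dots,R_j$ are all at least $\gamma M$, and let $E_{-1}$ be the sure event. We have shown that $\mathbb P(E_D)\ge1-3/G$. By (9),
$$\mathbb E\big[P_j\mathbf 1_{E_{j-1}}\big]\le\frac{\mathbb E\big[P_{j-1}\mathbf 1_{E_{j-2}}\big]}{1+\gamma\delta}.$$
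Since $(1+\gamma\delta)^D\ge2^b\ge G$, it follows that $\mathbb EP_D\le M/G+3M/G$. This proves the claim.

*The total.* Each non-seed follower is positive with probability at most $\mathbb E[P_D+Q_D]/M\le5/G$. Counting every non-follower and every seed as positive, and using $K\le M\le n/G$,
$$f_\lambda(S)\le\frac nG+K+\frac{5n}G\le\frac{7n}G .$$

The ratio between the two cases is at least $G/28=\Omega(\Lambda/\ln^3\Lambda)$, and the construction takes polynomial time. ∎
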